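# Hardness of learning state preparation circuits from local marginals of gapped ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preparation circuit for a many-body ground state can be computed from its local marginals when the state satisfies suitable local extendibility conditions. In this paper, we show that the usual properties of a stable gapped phase cannot replace these conditions. We construct commuting projector Hamiltonians with a unique ground state, local topological quantum order on boxes, and a sequential preparation circuit of at most linear depth. Unless NP ⊆ BQP, no polynomial-time quantum algorithm finds a preparation circuit from the Hamiltonian and the local marginals. On the $L\times L\times L$ torus this holds even given the marginals on all cubes of side $L-3$, and the quantum exponential time hypothesis excludes time $2^{o(L)}$. We also give (i) two-dimensional examples with a sparse grid of domain walls and (ii) three-dimensional examples whose bulk is a fixed translation-invariant stack of two-dimensional models. Hardness persists given strongly depolarized copies of the whole state, though not given noiseless copies.

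## 1 Introduction

Most quantum simulation algorithms begin by preparing a low-energy state. For a gapped system, one often expects both that a short preparation circuit exists and that local observables are easy to estimate. It is then natural to try to compute the circuit from the local observables.

This is possible for states produced by shallow circuits [1, 2]. Kim, Kim, and Ranard [3] showed that it is also possible for invertible states and for a large class of long-range entangled states. Their algorithms grow the state by local channels, each computed from a marginal of constant size. The existence of these channels is an assumption, called *local extendibility*. More recently, Kim, Kitaev, and Ranard [4] derived extendibility and efficient preparation for commuting Hamiltonians from a strong variant of local topological quantum order (LTQO), imposed on topological balls of arbitrary shape.

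However, a stable gapped phase need not be extendible. Stability of the gap requires LTQO only on geometric balls or cubes [5, 6], and this allows domain walls, stacks of two-dimensional layers, and fractons. Ref. [3] asks whether circuits can be learned for non-liquid phases, and whether they can be learned for all states made by sequential circuits [7]. One obstruction is immediate: marginals cannot separate locally indistinguishable ground states. The substantial question therefore concerns unique ground states, which their marginals do determine.

We answer both questions negatively for algorithms that work from marginals, assuming NP ⊄ BQP. Our Hamiltonians are sums of commuting local projectors. Each has a unique ground state, satisfies LTQO on boxes, and has a sequential preparation circuit. The marginals are easy to compute, yet finding any preparation circuit is as hard as solving SAT. In three dimensions, LTQO can hold on every cube of every size. Thus the distinction between cubes and topological balls in Ref. [4] affects the complexity of state preparation itself.

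The closest earlier result is due to Broadbent and Grilo [8]. They constructed history states whose few-qubit marginals can be computed without the encoded witness, and deduced that consistency of marginals is QMA-hard. Karaiskos et al. [9] showed that extending marginals can be hard even when they determine the global state. As far as we know, neither result applies to lattice Hamiltonians with a constant gap. We use the same principle of hiding a witness from local views, and realize it with a constant gap, zero correlation length, and LTQO. The hidden views can contain all but a vanishing fraction of the sites.

The restriction on the learner's data matters. Our bounds cover the marginal and Hamiltonian inputs of Ref. [3], as well as sufficiently noisy copies. A single noiseless copy of one of our states reveals its circuit.

Section 2 states the results. Section 3 defines the Hamiltonians and computes their marginals. Section 4 places them on lattices. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

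## 2 Summary of results

We consider lattices of $n$ sites with constant site dimension. Let $w\ge5$. A box $\Omega$ is *$w$-small* if it has at most $w-2$ sites along the first coordinate direction and at most $w-2$ along the last. We write $\Omega(r)$ for the set of sites within distance $r$ of $\Omega$. A Hamiltonian satisfies *LTQO on $\Omega$* if all states annihilated by the terms supported in $\Omega(2)$ have the same marginal on $\Omega$.

**Definition 1.** A Hamiltonian is *admissible at scale $w$* if the following hold.

1. It is a sum of commuting projectors, each supported in a ball of radius one, and it has a unique zero-energy state $\psi$.
2. It satisfies LTQO on every $w$-small box.
3. The state $\psi$ is prepared without ancillas by a sequential circuit of depth $O(w)$.

Such a Hamiltonian has gap at least one. Moreover, $\psi$ is the only state with its marginals on balls of radius one.

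A *learner* is a quantum algorithm that receives the terms of the Hamiltonian. For any $w$-small box, it may request a copy of the marginal $\psi_\Omega$, or its exact matrix at a cost equal to the length of the answer. It must output a circuit whose output state $\omega$ satisfies $\mathbb E\langle\psi|\omega|\psi\rangle\ge n^{-c}$, for some fixed constant $c$. That circuit may have any geometry and may use ancillas.

**Definition 2.** A family of admissible Hamiltonians is *hard with parameter $m$* if both of the following hold.

- A polynomial-time learner for the family implies NP ⊆ BQP.
- A learner running in time $2^{o(m)}$ refutes the quantum exponential time hypothesis.

The hypothesis says that, for some $\delta>0$, no bounded-error quantum algorithm solves 3-SAT on $s$ variables in time $O(2^{\delta s})$.

Our first result concerns two dimensions.

**Theorem 1.** Let $w=w(m)\ge5$ be polynomially bounded and efficiently computable. On the lattice $\{0,\dots,mw\}^2$ there is a family of Hamiltonians, admissible at scale $w$, that is hard with parameter $m$. On boxes at distance at least two from the grid lines of spacing $w$, the ground state marginals are those of $O(1)$ decoupled toric codes and $S_3$ quantum doubles.

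Taking $w$ to be a large power of $m$ gives $w\ge L^{1-\delta}$ for any fixed $\delta>0$, where $L$ is the side length. The domain walls then occupy a vanishing fraction of the lattice. Taking $w$ constant gives states of constant depth $d=O(w)$. In that case the theorem shows, assuming NP ⊄ BQP, that the first algorithm of Ref. [3] needs its balls of radius $\Theta(d)$ even when balls of radius one determine the state.

In three dimensions, LTQO can hold without any cutoff.

**Theorem 2.** On the torus $\mathbb Z_L^3$ there is a family of Hamiltonians, admissible at scale $L-1$, that is hard with parameter $L$. Every member satisfies LTQO on every cube.

Here the learner has access to all cubes of side $L-3$. Cubes of side $L-1$ would make the problem easy, so the threshold is sharp up to one lattice spacing.

These examples are spatially disordered. The next theorem removes the disorder from the bulk.

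**Theorem 3.** On $\{0,\dots,w\}\times\mathbb Z_{w^2}\times\{0,\dots,w\}$ there is a family of Hamiltonians, admissible at scale $w$, that is hard with parameter $w$ and has the following properties.

- The bulk is one fixed translation-invariant model, consisting of decoupled layers of toric codes and $S_3$ quantum doubles. Each of the four boundary faces is uniform away from its edges.
- Members of the same size differ only in the signs of Pauli terms along one edge of the sample.
- Their ground state marginals on any $w$-small box agree up to single-qubit bit flips.

The last property limits any attempt to generalize extendibility. Suppose that a condition on marginals of $w$-small boxes is invariant under on-site unitaries. Then it either rejects every member of this family or accepts the whole hard family.

We can also give the learner copies of the entire state and allow arbitrary joint measurements, provided that the copies are noisy enough. Noise of rate $p$ replaces each subsystem independently by the maximally mixed state with probability $p$.

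**Theorem 4.** There is a constant $p_0<1$ such that the families in Theorems 2 and 3, and in Theorem 1 with $w\ge m$, remain hard if the learner also receives copies of $\psi$ with noise of rate $p\ge p_0$ on each site. For every fixed $p>1/2$, the same holds after each site is encoded into a constant number of qudits and the noise acts on these qudits.

For comparison, noise of a known constant rate $p<1$ can be inverted on marginals of constant size. The algorithms of Ref. [3] therefore remain efficient in this model.

Finally, for growth by extending maps we prove an obstruction that needs no complexity assumption [Proposition 3].

### 2.1 Approach

We store each Boolean variable in the logical qubit of a wide toric code sheet. For each clause we take a disk of the $S_3$ quantum double model and glue its boundary to the sheets of its variables. A flat connection on the disk exists exactly when the clause is satisfied. Ground states therefore correspond to solutions of the formula.

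A small box crosses no sheet and no disk. Inside it, all flat connections are gauge equivalent. This gives LTQO. It also lets us reproduce the marginal from a connection that is flat only near the box, and such a connection can be found without solving the formula.

Several ingredients are known. The models are Kitaev's [10], with subgroup boundaries and walls as in Ref. [11]. The use of one layer per bit and per check follows the layer codes of Williamson and Baspin [12]. Computing by group products, and hiding the factors by randomization, are ideas of Barrington [13] and Kilian [14]. NP-completeness is known for equations over non-abelian groups [15] and for a non-Pauli stabilizer formalism [16]. Our proof of LTQO adapts the gauge-fixing approach of Cui et al. [17] to the glued geometry.

### 2.2 Notation and convention

The lattice $\Lambda$ is a product of $D\in\{2,3\}$ paths or cycles, with the $\ell_\infty$ distance. A box is a product of intervals, where an interval in a cycle may be the whole cycle. A sequential circuit consists of gates of bounded range, with $O(1)$ gates acting on each site. Our circuits use a fixed finite gate set, which we treat as exact.

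We write $I$ for the path with vertices $0,\dots,w$. A product of two trees is regarded as a square complex, with one face for each pair of edges. Group-valued edge labels satisfy $g_{vu}=g_{uv}^{-1}$.

## 3 Glued quantum double states

An *exact-one formula* has Boolean variables $x_i$ and clauses $(\ell_1,\ell_2,\ell_3)$ of literals. A variable may repeat within a clause. A solution is an assignment with $\ell_1+\ell_2+\ell_3=1$, as integers, in every clause.

Let $\sigma,\tau\in S_3$ be a transposition and a 3-cycle. For $\ell\in\{0,1\}$ we have $\sigma^\ell\tau\sigma^\ell=\tau^{1+\ell}$. Hence

$$
(\sigma^{\ell_1}\tau\sigma^{\ell_1})(\sigma^{\ell_2}\tau\sigma^{\ell_2})(\sigma^{\ell_3}\tau\sigma^{\ell_3})\,\tau^{-1}=\tau^{\ell_1+\ell_2+\ell_3-1}. \tag{1}
$$

This is the identity exactly when the clause is satisfied.

The model consists of *pieces* of two kinds. Each piece is a product of two trees and has a distinguished subgraph, its *rim*. Only edges outside the rim carry qudits.

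**Sheets.** Variable $x_i$ has a sheet $T_i\times I$, where $T_i$ is a tree to be chosen in Section 4. The rim is $T_i\times\{0,w\}$. Each edge has a bit $a_e$, and $a_e=0$ on the rim.

Every occurrence of $x_i$ in a clause is assigned its own leaf $t$ of $T_i$. We call $\{t\}\times I$ the *seam* of that occurrence. Set $\nu(t)=1$ on the leaves of negated occurrences, and $\nu(t)=0$ on all other vertices. The face conditions are

$$
\sum_{e\in\partial f}a_e=
\begin{cases}
\nu(t)+\nu(t') & \text{if } f=tt'\times[0,1],\\
0&\text{otherwise}
\end{cases}
\pmod 2. \tag{2}
$$

**Tiles.** Clause $k$ has a rectangular tile $I\times P_k$, where $P_k$ is a directed path. The rim is the boundary of the rectangle. Each edge has a label $g_e\in S_3$. The face condition is that the product around the face is the identity.

Rim labels are the identity except on the side $\{0\}\times P_k$. That side consists of three blocks, one per literal, followed by an edge labeled $\tau^{-1}$. The block of a literal has three parts:

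1. $w$ edges that copy its seam from bottom to top;
2. one edge labeled $\tau$;
3. $w$ edges that copy the same seam from top to bottom.

A copy of the seam edge $e$ has label $\sigma^{a_e}$, and its endpoints are called *copies* of the endpoints of $e$. We allow spacer edges labeled $1$ between blocks.

**The Hamiltonian.** A *configuration* assigns values to all qudits. It is *flat* if every face condition holds.

The gauge group $\Gamma$ is a direct product over the vertices outside the rims. It has a factor $\mathbb Z_2$, with element $\alpha_v$, for each sheet vertex, and a factor $S_3$, with element $\lambda_v$, for each tile vertex. Set $\alpha=0$ on sheet rims. On tile rims, set $\lambda_u=\sigma^{\alpha_v}$ if $u$ is a copy of $v$, and $\lambda_u=1$ otherwise. The action is

$$
a_{uv}\mapsto a_{uv}+\alpha_u+\alpha_v,\qquad g_{uv}\mapsto\lambda_u g_{uv}\lambda_v^{-1}. \tag{3}
$$

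The rim labels also transform according to Eq. (3), so every face condition is gauge invariant. Note that each element of $\Gamma$ acts by a product of single-qudit permutations.

Let $\Pi_v$ be the average over the factor of $\Gamma$ at $v$. Let $\Pi_f$ project onto the condition at the face $f$. These projectors commute, and we define

$$
H=\sum_v(1-\Pi_v)+\sum_f(1-\Pi_f). \tag{4}
$$

For any configuration $c$, flat or not, let $|\Gamma c\rangle\propto\prod_v\Pi_v|c\rangle$ be the normalized uniform superposition over its orbit.

### 3.1 Ground states

We shall use the following standard form of gauge fixing.

**Lemma 1.** Let $g,g'$ be group-valued edge labelings of a product of two trees, each with trivial product around every face. Suppose that they agree on a subgraph $K$ that is connected or empty. Then $g'_{uv}=\lambda_ug_{uv}\lambda_v^{-1}$ for a vertex function $\lambda$ that equals $1$ on $K$.

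*Proof.* The complex is simply connected, so $g_{uv}=\mu_u\mu_v^{-1}$ and $g'_{uv}=\mu'_u(\mu'_v)^{-1}$ for some vertex functions $\mu,\mu'$. If $K$ is nonempty, normalize both to $1$ at one vertex of $K$. They then agree on all of $K$. Take $\lambda=\mu'\mu^{-1}$. ∎

The lemma also applies to two solutions $a,a'$ of Eq. (2), by comparing $a+a'$ with zero.

**Proposition 1.** The kernel of $H$ has an orthonormal basis $|\Gamma c_x\rangle$ indexed by the solutions $x$ of the formula. The configuration $c_x$ is efficiently computable from $x$. Conversely, $x$ is efficiently computable from any configuration in the orbit of $c_x$.

*Proof.* The kernel is spanned by the orbit states of flat configurations, so it suffices to classify these orbits.

Given a flat configuration, let $\ell(t)$ be the sum modulo 2 of $a_e$ along $\{t\}\times I$. Summing Eq. (2) over $tt'\times I$ shows that $\ell(t)+\nu(t)$ is constant on $T_i$. Call this constant $x_i$. It is gauge invariant, and the sum along each seam is the value of the corresponding literal. The product around the rim of a tile is therefore Eq. (1). Flatness makes this product trivial, so $x$ is a solution.

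Given a solution $x$, put $x_i+\nu(t)$ on each edge $\{t\}\times[0,1]$ of sheet $i$, and zero on the other sheet edges. This satisfies Eq. (2). The product around each tile rim is trivial, so the rim labels have the form $\mu_u\mu_v^{-1}$. Extend $\mu$ by $1$ to the interior and set $g_{uv}=\mu_u\mu_v^{-1}$. This defines a flat configuration $c_x$.

Finally, take two flat configurations with the same $x$. On each sheet, Lemma 1 with $K=T_i\times\{0\}$ gives a function $\alpha$ relating them. Their values of $\ell(t)$ agree, so $\alpha$ also vanishes on $T_i\times\{w\}$. It therefore defines an element of $\Gamma$. After we apply it, the tile rims agree. Lemma 1 on each tile, with $K$ the rim, completes the gauge transformation. ∎

### 3.2 Layouts and sequential circuits

**Definition 3.** A *layout* is a map $\pi$ from the vertices of all pieces to $\Lambda$ with the following properties.

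- (L1) On each piece $X\times Y$ it has the form $\pi(x,y)=(\pi'(x),\pi''(y))$, where $\pi''$ gives the last coordinate.
- (L2) Adjacent vertices go to sites at distance at most one. A copy goes to the same site as its original.
- (L3) Each site has $O(1)$ preimages.
- (L4) On each piece, the first coordinate and the last coordinate each take at least $w+1$ values.

Orient the edges of every tree, with $I$ oriented from $0$ to $w$. Place each qudit at the image of the tail of its edge. To make all site dimensions equal, add idle qudits fixed to $|0\rangle$ by on-site terms. We suppress these below.

By (L2), $\Pi_v$ is supported within distance one of $\pi(v)$. The projector $\Pi_f$ is supported on the images of the corners of $f$, which are within distance one of each other. Thus every term lies in a ball of radius one. By (L2) and (L3), the site dimension and the number of terms per site are bounded.

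**Lemma 2.** Given a layout and any configuration $c$, one can efficiently construct a sequential circuit of depth $O(w)$ that prepares $|\Gamma c\rangle$ without ancillas.

*Proof.* Assign an edge $e(v)$ to each vertex $v$ outside the rims. For a sheet vertex $(t,z)$, take the edge to $(t,z+1)$. For a tile vertex $(j,u)$, take the edge to $(j+1,u)$.

Start with $|c\rangle$. Process the sheet vertices by increasing $z$, and then the tile vertices by increasing $j$. The gate for $v$ will act on the qudits in the support of $\Pi_v$. The qudit $e(v)$ is touched only by the gates of its endpoints, so it is still in a known basis state when $v$ is reached.

Let $\Gamma_v$ be the gauge factor at $v$. Its elements send this basis state to distinct basis states. Hence $|\Gamma_v|^{1/2}\Pi_v$ is an isometry on the subspace where $e(v)$ has its initial value. Extend it to a unitary and use this as the gate. The final state is proportional to $\prod_v\Pi_v|c\rangle$.

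There are $2(w-1)$ levels, and the order within a level is arbitrary. Each gate overlaps $O(1)$ others, so each level takes constant depth. ∎

### 3.3 Local topological quantum order

We now compute the marginals. The computation never uses a solution of the formula.

**Proposition 2.** Fix a layout and a $w$-small box $\Omega$. There is a density matrix $\rho_\Omega$ with the following properties.

1. Every state annihilated by the terms supported in $\Omega(2)$ has marginal $\rho_\Omega$.
2. From the formula and the layout, one can compute a circuit preparing a purification of $\rho_\Omega$ in time $\mathrm{poly}(n)$, and its matrix in time $\mathrm{poly}(n)\,2^{O(|\Omega|)}$.
3. Changing the signs of literals, with the layout fixed, conjugates $\rho_\Omega$ by a product of single-qubit bit flips.

*Proof.* Let $V=\pi^{-1}(\Omega)$ and $V^+=\pi^{-1}(\Omega(1))$. Let $Q$ be the subcomplex induced on $V^+$. Let $\mathcal E$ be the set of qudits whose edges have an endpoint in $V$. Then $\mathcal E$ contains every qudit placed in $\Omega$, and it lies in $Q$.

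Write $\Gamma_V$ and $\Gamma_{V^+}$ for the products of the gauge factors in $V$ and $V^+$. By (L2), $\Gamma_V$ acts only on $\mathcal E$. Call a configuration *$Q$-flat* if the conditions on all faces of $Q$ hold.

*Step 1: geometry.* By (L1), each connected component of $Q$ within a piece $X\times Y$ is a product of subtrees $X_0\times Y_0$. We call it a *patch*. The box $\Omega(1)$ has at most $w$ sites in the first and last directions, so (L4) gives $X_0\ne X$ and $Y_0\neq Y$.

Let $R$ be the intersection of a patch with the rim. A proper subpath contains at most one end of a path. Therefore $R$ is empty, or one full row or column of the patch, or the union of one row and one column. In each nonempty case it is a tree.

Let $W$ be the subgraph of the patch induced on the vertices outside $V$. Since $X_0\neq X$, some $x\in X_0$ has a neighbor whose image lies outside the projection of $\Omega(1)$. By (L2), the line $\{x\}\times Y_0$ avoids $V$. Likewise, some line $X_0\times\{y\}$ avoids $V$.

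The part of $V$ in the patch is a product set. So $W$ is a union of full rows and columns, with at least one of each. It follows that $W\cup R$ is connected.

*Step 2: gauge fixing.* Let $c,c'$ be $Q$-flat. We claim:

- (a) Some element of $\Gamma_{V^+}$ makes $c$ agree with $c'$ on $Q$.
- (b) If $c$ and $c'$ agree outside $\mathcal E$, then $c'\in\Gamma_Vc$.

For (a), apply Lemma 1 with $K=R$ to every sheet patch, and apply the resulting gauge transformation to $c$. If a tile rim edge in $Q$ copies a seam edge, that seam edge also lies in $Q$ by (L2). The tile rim labels in $Q$ therefore now agree. Apply Lemma 1 with $K=R$ to every tile patch.

For (b), repeat both stages with $K=W\cup R$. The qudits of $W$ are outside $\mathcal E$, so they agree initially. The first stage lies in $\Gamma_V$ and does not change them. Hence the lemma also applies in the second stage, which again lies in $\Gamma_V$.

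*Step 3: the marginal.* Let $\varphi$ be a unit vector that is supported on $Q$-flat configurations and invariant under $\Gamma_{V^+}$. Every vector annihilated by the terms in $\Omega(2)$ has these properties.

Write a configuration as $(b,r)$, with $b$ on $\mathcal E$ and $r$ on the remaining qudits. Then

$$
\langle b|\varphi_{\mathcal E}|b'\rangle=\sum_r\varphi(b,r)\,\overline{\varphi(b',r)}.
$$

By (b), this vanishes unless $b'\in\Gamma_Vb$. If $b'\in\Gamma_Vb$, invariance gives $\varphi(b',r)=\varphi(b,r)$ for every $r$. The entry then equals the diagonal entry at $b$.

The diagonal is invariant under $\Gamma_{V^+}$, because that group permutes the basis of each qudit separately. It is supported on the set $\mathcal U$ of restrictions to $\mathcal E$ of $Q$-flat configurations. By (a), $\mathcal U$ is a single orbit. Therefore

$$
\langle b|\varphi_{\mathcal E}|b'\rangle=
\begin{cases}
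1/|\mathcal U|&\text{if } b\in\mathcal U\text{ and }b'\in\Gamma_Vb,\\
0&\text{otherwise.}
\end{cases} \tag{5}
$$

This does not depend on $\varphi$. Define $\rho_\Omega$ as its marginal on $\Omega$. The first statement follows, with mixed states covered by linearity.

*Step 4: simulation.* Put $\nu(t)$ on each sheet edge $\{t\}\times[0,1]$, and zero on the other sheet edges. This satisfies Eq. (2).

On each tile patch, $R$ is a tree or is empty. Its labels therefore have the form $\mu_u\mu_v^{-1}$, whether or not the clause is satisfied. Extend $\mu$ by $1$ to the patch and set $g_{uv}=\mu_u\mu_v^{-1}$ there. Set all remaining tile qudits to $1$.

The resulting configuration $c$ is $Q$-flat. By Step 3, $|\Gamma c\rangle$ purifies $\rho_\Omega$, and Lemma 2 gives its circuit. The matrix follows from Eq. (5) by enumerating $\Gamma_{V^+}$, which has $2^{O(|\Omega|)}$ elements.

*Step 5: signs.* Change the sign of the occurrence at a leaf $t$, whose neighbor is $t'$. This changes only the condition on the face $f=tt'\times[0,1]$. If $f$ is not in $Q$, Eq. (5) is unchanged.

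Otherwise the patch containing $f$ is $X_0\times[0,h]$ with $1\le h<w$. Flip the qubits on $tt'\times\{z\}$ for $z=1,\dots,h$. None of them lies on a seam. Among the faces of $Q$, only $f$ changes parity.

These flips commute with $\Gamma$ and exchange the $Q$-flat configurations of the two formulas. Step 3 now gives the third statement. ∎

We also record the standard fact that such ground states have zero correlation length.

**Lemma 3.** Suppose that $H$ has a unique zero-energy state $\psi$. If $S,S'\subseteq\Lambda$ are at distance at least three, then $\psi_{SS'}=\psi_S\otimes\psi_{S'}$.

*Proof.* Let $P$ project onto the common kernel of the terms touching $S'$, and let $P'$ do so for the other terms. Then $PP'=|\psi\rangle\langle\psi|$. No term touches both sets. So an operator $O$ on $S$ commutes with $P$, and an operator $O'$ on $S'$ commutes with $P'$. Hence $\langle O\rangle\langle O'\rangle=\langle OPP'O'\rangle=\langle POO'P'\rangle=\langle OO'\rangle$. ∎

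By Uhlmann's theorem, any erased region can thus be restored from a surrounding shell of thickness two. Our states therefore satisfy the hole-filling conditions of Ref. [3] everywhere.

## 4 Gluing patterns in two and three dimensions

We now give three layouts. We first recall a standard reduction to exact-one formulas.

**Lemma 4.** A Boolean circuit with $s$ inputs and gates can be efficiently converted into an exact-one formula of size $O(s)$ whose solutions correspond bijectively to the accepted inputs. The formula can be taken to contain a *spare clause* $(q,q,q')$ on two variables that appear nowhere else.

*Proof.* We may assume that the gates are AND and NOT. A NOT gate changes the sign of a literal. For an AND gate with input literals $\ell,\ell'$, introduce four variables and the clauses

$$
(o,u,\neg\ell),\qquad(o,u',\neg\ell'),\qquad(u,u',u'').
$$

The first two say that $o+u=\ell$ and $o+u'=\ell'$. The third excludes $u=u'=1$ and determines $u''$. Each input thus has exactly one extension, and in it $o=\ell\ell'$.

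A clause $(q,q,\ell)$ with a fresh variable $q$ forces $q=0$ and $\ell=1$. Use one such clause to require acceptance, and another as the spare clause. ∎

If the formula has exactly one solution, then every layout gives a Hamiltonian admissible at scale $w$. This follows from Proposition 1, Lemma 2, and Proposition 2. The families in Sections 4.1 and 4.2 consist of the Hamiltonians of all such formulas that contain a spare clause and fit the stated size.

### 4.1 A sparse grid of domain walls

Take a formula with at most $m$ variables and $m$ clauses, both numbered from zero. Let $\Lambda=\{0,\dots,mw\}^2$. Variables will occupy rows and clauses will occupy columns.

Let $T_i$ be the path $0,\dots,mw$, with a leaf attached at $kw$ for each occurrence of $x_i$ in clause $k$. The map $\pi'$ is the identity on the path and sends such a leaf to $kw$. Set $\pi''(z)=iw+z$.

For tile $k$, set $\pi'(j)=kw+j$. Order its literals so that their variable indices satisfy $i_1\le i_2\le i_3$. A block for variable $i$ goes from height $iw$ to height $(i+1)w$ and back. The edges labeled $\tau^{\pm1}$ do not change the height. Between the blocks, insert $(i_2-i_1)w$ and $(i_3-i_2)w$ spacer edges going upward.

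Each height is visited $O(1)$ times by $P_k$. Each site meets at most two sheets and two tiles. This gives (L3), and the other conditions hold by construction.

Suppose that $\Omega(1)$ avoids the grid lines, on which a coordinate is a multiple of $w$. All rims, attached leaves, and folds lie on these lines. So every patch maps bijectively onto $\Omega(1)$ and has no rim. Eq. (5) then factors over the patches. Each factor is the marginal that the same calculation gives for an ordinary toric code or $S_3$ quantum double.

These models are standard examples satisfying the bulk conditions of Refs. [3, 18]. The departure from those conditions is thus confined to the neighborhood of the grid.

### 4.2 The three-dimensional torus

Let $\Lambda=\mathbb Z_L^3$ and $w=L-1$. Take a formula with at most $L$ variables and $L$ clauses. We may assume that every variable occurs, as it must if the solution is unique.

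The tree $T_i$ is a comb. Its spine is a path over $\{i\}\times\{0,\dots,L-1\}$. For each clause $k$ containing $x_i$, it has a path over $\{0,\dots,L-1\}\times\{k\}$ that meets the spine at $(i,k)$. The leaves for occurrences in clause $k$ are attached at $(0,k)$ and are mapped there. Set $\pi''(z)=z$.

For tile $k$, set $\pi'(j)=(j,k)$. Its three blocks each go from height $0$ to height $w$ and back, with no spacers.

Above each point of $\mathbb Z_L^2$ there are at most one spine, three cross paths, three leaves, and one tile. This gives (L3), and the other conditions again hold by construction.

Cubes of side at most $L-3$ are $w$-small. For any larger cube, $\Omega(2)=\Lambda$, and LTQO follows from uniqueness of the ground state. Hence LTQO holds on every cube.

### 4.3 A translation-invariant stack

Let $\Lambda=\{0,\dots,w\}\times\mathbb Z_{w^2}\times\{0,\dots,w\}$, with coordinates $(j,y,z)$. We build a periodic formula that can be programmed through its signs.

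Consider a fixed circuit with four input bits and a further input table $\theta\in\{0,1\}^{16}$. It accepts if the table entry indexed by the four bits is $1$. Convert it by Lemma 4. For each entry $\theta_a$, add a clause $(q_a,q_a,\theta_a)$ with a fresh variable $q_a$. The sign of the last literal of this clause fixes $\theta_a$.

Place one copy of this formula in each *cell* $y\in\mathbb Z_{w^2}$. Its four input bits are

$$
\xi_{y-w},\quad\eta_{y-1},\quad\xi_y,\quad\eta_y,
$$

and all its other variables are private to the cell. By choosing signs, we can impose an arbitrary relation on these four bits in each cell. The private variables are then uniquely determined.

Now take a CNF formula with at most $w$ variables and $w$ clauses. Repeat a clause if necessary to obtain exactly $w$. Write $y=kw+i$ with $0\le i,k<w$. Let $\beta_y$ indicate that giving variable $i$ the value $\xi_y$ satisfies clause $k$. Impose the following relations:

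- $\xi_y=\xi_{y-w}$, and $\xi_y=0$ if there is no variable $i$;
- $\eta_y=\beta_y$ if $i=0$, and $\eta_y=\eta_{y-1}\vee\beta_y$ otherwise;
- $\eta_y=1$ if $i=w-1$.

The bits $\xi$ repeat one assignment, and the bits $\eta$ evaluate its clauses. The solutions therefore correspond bijectively to those of the CNF formula.

It remains to give the layout. The tree of $\xi_y$ is a path that runs diagonally from $(0,y)$ to $(w,y+w)$ and then straight back to $(0,y+w)$. The tree of $\eta_y$, and of each private variable of cell $y$, is a straight path from $(0,y)$ to $(w,y)$. For $\eta_y$ we add an edge from $(0,y)$ to a vertex over $(0,y+1)$.

Every variable used by cell $y$ now has a vertex over $(0,y)$, and we attach its leaves there. Each tile of cell $y$ has $\pi'(j)=(j,y)$. Heights are as in Section 4.2, and edges are oriented in the same way in every cell. Conditions (L1)–(L4) hold because the cell formula has constant size.

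All rims, seams, and folds lie in the four faces $j\in\{0,w\}$ and $z\in\{0,w\}$. In the bulk, each plane of constant $y$ holds the same fixed collection of decoupled toric codes and $S_3$ quantum doubles. Each plane of constant $y-j$ holds one more toric code. Away from the edges of a face, its terms are invariant under translations along it.

The CNF formula enters only through the signs in Eq. (2), along the line $j=z=0$. Together with the third statement of Proposition 2, this gives the three properties listed in Theorem 3.

## 5 Circuit learning lower bounds

We use three results on satisfiability.

- Valiant and Vazirani [19] give a randomized polynomial-time reduction that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability.
- Calabro et al. [20] show that if 3-SAT with at most one solution can be solved in time $O(2^{\delta s})$ for every $\delta>0$, then so can general 3-SAT.
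- The sparsification lemma [21] writes a 3-CNF formula on $s$ variables, in time $2^{\delta s}\mathrm{poly}(s)$, as a disjunction of at most $2^{\delta s}$ 3-CNF formulas on the same variables with $O_\delta(s)$ clauses each. In particular, it preserves the promise of at most one solution.

All three are classical reductions, so they also apply to quantum algorithms.

### 5.1 Learning from marginals

*Proof of Theorems 1–3.* The structural statements were proved in Section 4. It remains to prove hardness. Let $m$ denote the parameter of the family, so that $n=\mathrm{poly}(m)$. Suppose that a learner runs in time $T$.

Take a uniquely satisfiable 3-CNF formula with at most $s$ variables and $s$ clauses. Section 4 converts it into a member of the family with $m=O(s)$. Run the learner, and answer its requests using Proposition 2. The answers are exact and require no knowledge of the solution.

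Run the circuit that the learner returns, and measure in the standard basis. The projector onto the span of the flat configurations dominates $|\psi\rangle\langle\psi|$. The outcome is therefore flat with probability at least $n^{-c}$. In that case Proposition 1 recovers the solution.

After $O(n^c)$ repetitions, we find the solution with high probability in total time $\mathrm{poly}(n,T)$. On inputs that violate the uniqueness promise, we stop at the same time bound and accept only a verified solution.

If $T$ is polynomial, Ref. [19] gives NP ⊆ BQP. If $T=2^{o(m)}$, Refs. [20, 21] refute the quantum exponential time hypothesis. ∎

**Remark.** The qubits of a seam occupy $w$ consecutive sites in the last direction, and their parity is the value of a literal. Copies of the marginals on boxes of height $w$ therefore reveal the solution, and Lemma 2 then gives a circuit. Exhaustive search gives a circuit in time $2^{O(m)}\mathrm{poly}(n)$ without any marginals. For these families, both the box size and the exponential lower bound are thus essentially optimal.

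### 5.2 Learning from noisy copies

*Proof of Theorem 4.* It suffices to simulate the noisy copies in the preceding reduction. Take $p_0=1-1/(2e\cdot5^3)$.

Sample the set of sites that survive the noise. Split it into clusters by joining sites at distance at most two. The graph defining these clusters has degree below $5^3$. So at most $(e\cdot5^3)^r$ connected sets of size $r$ contain a given site.

With $r=\lceil w/2\rceil$, the probability that some cluster has at least $r$ sites is at most

$$
n\,\bigl(e\cdot5^3(1-p)\bigr)^r\le n\,2^{-w/2}. \tag{6}
$$

Otherwise each cluster has at most $(w-1)/2$ sites, and hence fits in a $w$-small box. Distinct clusters are at distance at least three. By Lemma 3, the surviving marginal is the product of the cluster marginals. Prepare each factor by Proposition 2, and fill the other sites with maximally mixed states.

For $T$ copies, the total error in trace distance is at most $Tn2^{-w/2}$. In each family under consideration, $w\ge m-1$. For $T=2^{o(m)}$ the error is therefore negligible compared with $n^{-c}$, and the reduction goes through.

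Now fix $p>1/2$. For any $t$ and any prime $d\ge2t-1$, there is an isometry $\mathbb C^d\to(\mathbb C^d)^{\otimes(2t-1)}$ such that the state of any $t-1$ output qudits is independent of the input [22]. Choose the constant $t$ so that the noise hits at least $t$ of the $2t-1$ qudits with probability at least $p_0$. Choose $d$ to be at least the site dimension as well.

Encode every site, conjugate each term by the encoding on its support, and add an on-site projector penalizing the complement of the encoded space. The new Hamiltonian is admissible, and its ground state is the encoding of $\psi$.

A site with at least $t$ hit qudits is in a known state and is uncorrelated with the rest. Treat such sites as lost. Prepare the marginal on the other sites as above, encode it, and apply the sampled noise. Finally, decode the learner's output before measuring it. ∎

### 5.3 An unconditional bound for extending maps

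We recall the definition from Ref. [3]. A state $\rho_{BCDE}$ is *$\epsilon$-extendible* if some channel from $BE$ to $BC$ takes $\rho_{FBE}$ to within Bures distance $\epsilon$ of $\rho_{FBC}$, where $F$ is a purifying system. The choice of purification does not matter. The Bures distance is normalized so that orthogonal states are at distance one.

A *growth scheme* specifies, for each $k=0,\dots,N$, disjoint regions $A_k,B_k,C_k,D_k,E_k$ such that

$$
A_0B_0E_0=\varnothing,\qquad A_{k+1}B_{k+1}E_{k+1}\subseteq A_kB_kC_k,\qquad A_NB_NC_N=\Lambda.
$$

The shapes and the number of steps are arbitrary. The error guarantee of Ref. [3] is controlled by the sum of the extension errors.

**Proposition 3.** Let $\psi$ be a ground state from one of the families of Section 4. Consider a growth scheme in which each $B_kC_kD_kE_k$ lies in a $w$-small box. If the marginal of $\psi$ on this region is $\epsilon_k$-extendible for each $k$, then $\sum_k\epsilon_k\ge1/2$.

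*Proof.* Replace one spare clause $(q,q,q')$ by $(q,\neg q,q')$. The new clause forces $q'=0$ and leaves $q$ free. The new Hamiltonian therefore has two orthogonal ground states $\psi^0,\psi^1$.

By Proposition 2, these states have the same marginal on each $B_kC_kD_kE_k$, and it differs from that of $\psi$ by bit flips. Conjugating the $k$th extending map by these flips gives one channel that $\epsilon_k$-extends both $\psi^0$ and $\psi^1$.

Compose these channels, discarding sites where the scheme requires it. At step $k$, the purifying system can be taken to be the rest of the lattice, which contains $A_k$. By monotonicity and the triangle inequality, the final output is within $\sum_k\epsilon_k$ of both $\psi^0$ and $\psi^1$. These two states are at distance one, so the claim follows. ∎

## 6 Discussion

We have constructed unique gapped ground states that are determined by their local marginals and have short sequential circuits. Unless NP ⊆ BQP, those circuits cannot be found efficiently from the marginals. Commutativity, LTQO on cubes, and a translation-invariant bulk do not remove this obstruction. A general learning theorem for non-liquid phases will therefore need a further assumption or a more powerful kind of data.

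Three questions remain. First, is learning a unique gapped ground state ever hard from noiseless copies, when a polynomial-size preparation circuit is promised? Second, can the noise rate in Theorem 4 be made arbitrarily small? Third, what happens for states related to one known fracton state, such as a ground state of Haah's code [23], by a single global shallow circuit? Theorem 3 does not settle this, because the bit flips relating its marginals depend on the box.

**Related work.** Kumar et al. [24] prove lower bounds for learning locally indistinguishable distributions from local statistical queries. There the local data fail to identify the target, whereas here they identify it uniquely. Unique gapped ground states on the square lattice were recently shown to have PEPS approximations of polynomial bond dimension [25]. Such a description would not help our learner. Each of our states is proportional to $\prod_f\Pi_f$ applied to the uniform superposition, so an exact PEPS of constant bond dimension can already be read from its Hamiltonian.
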